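# Spectral independence, connected sets, and a short proof of a spectral gap for the Glauber dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain, Pham, and Vuong proved that the Glauber dynamics of a $(C,\eta)$-spectrally independent spin system on an $n$-vertex graph of maximum degree $\Delta$ has spectral gap $\Omega_{C,\eta}(\Delta^{-5\lceil 2C\rceil}/n)$. We give a short, self-contained proof of their theorem, with better dependence on $C$, $\eta$ and $\Delta$. The proof is one induction on the set of unpinned vertices, in which the local variance at a vertex is weighted by the number of small connected sets containing it. It uses no block factorization, no shattering, and no preliminary bound on the gap. A small change of weights lowers the exponent of $\Delta$ to $C$.

## 1 Introduction

Let $G=(V,E)$ be a graph with $n$ vertices and degrees at most $\Delta$, where $\Delta\ge1$. A symmetric matrix $A\in\mathbb R_{\ge0}^{q\times q}$ and a vector $h\in\mathbb R_{>0}^q$ specify a *$q$-spin system* on $G$, whose Gibbs distribution is
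$$\mu(\sigma)\propto\prod_{\{u,v\}\in E}A(\sigma_u,\sigma_v)\prod_{v\in V}h(\sigma_v),\qquad \sigma\in[q]^V .$$
Random proper colorings, independent sets and matchings all arise in this way. We will use only the following *Markov property* of $\mu$.

> **(M)** If $U,W\subseteq V$ are disjoint and no edge joins them, then $\sigma_U$ and $\sigma_W$ are independent given the spins outside $U\cup W$.

This holds even with hard constraints, because no factor of the product involves both $U$ and $W$.

The *Glauber dynamics* is the Markov chain on the support of $\mu$ that repeatedly picks a uniformly random vertex and resamples its spin given all the others. Anari, Liu, and Oveis Gharan [ALO20] showed how to bound its spectral gap through *spectral independence* (Definition 2.2), using the local-to-global theorem of Alev and Lau [AL20]. Their result, extended to $q>2$ in [FGYZ21, CGŠV21], gives a gap that is inverse polynomial in $n$. Chen, Liu, and Vigoda [CLV21] obtained the optimal order $1/n$ for bounded degrees and marginals bounded below. Jain, Pham, and Vuong [JPV21, Theorem 1.1] removed the assumption on the marginals. They proved that a $(C,\eta)$-spectrally independent spin system with $n\ge50\lceil 2C\rceil\Delta$ has spectral gap at least
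$$c_0\,\frac{(1-\eta)^{1+2C}}{(25\Delta\lceil 2C\rceil)^{5\lceil 2C\rceil}}\cdot\frac1n, \tag{1.1}$$
where $c_0>0$ is an absolute constant. Their proof builds on [CLV21] and has three stages.

- *Block factorization.* The variance is compared with the conditional variance in a random set of density about $1/\Delta$.
- *Shattering.* The component sizes of this random set are shown to have exponential tails.
- *An initial estimate.* The polynomial bound of [ALO20] is applied inside each component, and the resulting losses are summed against these tails.

Later work has shortened individual stages. Chen and Eldan [CE22] replaced high-dimensional expanders by a martingale and the Cauchy–Schwarz inequality. Brief proofs of block factorization, written for entropy, appear in [GP27, Lemma 2.2] and [HT27, Lemma 1]. The passage through a random block and its components has remained; see [CŠV26, Chapter 6] for a recent account. There are also bounds independent of $\Delta$, but they need further hypotheses, such as spectral independence under external fields [CFYZ21], coupling independence [CF24], or a lower bound on the marginals [GP27]. They therefore do not contain (1.1).

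In this note, all three stages are replaced by one induction.

### 1.1 Our results

**Theorem 1.1.** *Let $C\ge0$ and $\eta\in[0,1)$. Let $\mu$ be a $(C,\eta)$-spectrally independent distribution on $[q]^V$ satisfying (M). Then the absolute spectral gap of its Glauber dynamics is at least*
$$\left(\frac{1-\eta}{2\Delta^2}\right)^{\lceil 2C\rceil}\cdot\frac1n .$$

*Remark.* This gives (1.1) with $c_0=1$ and no restriction on $n$. Indeed, $\lceil 2C\rceil\le1+2C$, and $2\Delta^2\le(25\Delta\lceil 2C\rceil)^5$ when $C>0$. When $C=0$, the denominator in (1.1) is read as $0^0=1$. Property (M) follows from the standing assumption of [JPV21, Section 3] that $\mu$ is a Gibbs distribution on $G$. Appendix A shows that (1.1) fails if no such assumption is made.

The idea of the proof is as follows. Spectral independence bounds the conditional variance in a set $S$ by the average of those in the sets $S\setminus\{u\}$, with a relative loss of about $C/|S|$. Iterating this accumulates a power of $n$. To absorb the loss, we weight each vertex $v$ by the number of connected subsets of $S$ consisting of $v$ and $k$ other vertices. Each such subset is destroyed by exactly $k$ of the deletions $u\ne v$. A random deletion therefore lowers the weight by a fraction of about $k/|S|$, which pays for the loss once $k>C$. The weight itself is bounded in terms of $\Delta$ and $k$.

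The closest argument we know is that of Boban et al. [BCF+26, Section 4.2]. They prove a Poincaré inequality for list colorings by an induction of the same form, with weights depending on the degree of each vertex. Their argument relies on a refined spectral independence bound whose excess at a vertex is small compared with its degree. Degree weights do not close the induction under the hypothesis of Theorem 1.1, since a vertex of degree $d\le C$ has only $d$ deletions with which to pay for a loss of $C$. Our new ingredient is the choice of weights in Section 3.2. Bounding a spectral gap recursively by conditioning on one coordinate is much older; see, for example, [CCL03].

Raising the count of connected sets to a fractional power gives a sharper bound.

**Theorem 1.2.** *Under the hypotheses of Theorem 1.1, the absolute spectral gap is at least*
$$\frac{(1-\eta)^{1+C}}{(e^2\Delta)^{C}}\cdot\frac1n .$$

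*Remark.* For $C=1$, the exponent of $\Delta$ is optimal among distributions satisfying (M); see Appendix A. Neither Theorem 1.2 nor the appendix is needed for Theorem 1.1.

### 1.2 Concluding remarks and future directions

The applications to colorings, independent sets and matchings in [JPV21] invoke only the statement (1.1), so either theorem above can be used in its place. We do not know whether the exponent in Theorem 1.2 is optimal for every $C$. Our example is not a pairwise spin system, so it also leaves room for a better bound in the pairwise case.

## 2 Preliminaries

We write $S-u$ for $S\setminus\{u\}$. A set $S\subseteq V$ is *connected* if the induced graph $G[S]$ is connected. For $v\in S$, we let $S_v$ be the vertex set of the component of $v$ in $G[S]$.

### 2.1 Conditional variance

Let $\Omega$ be the support of $\mu$. For $S\subseteq V$ and $f:\Omega\to\mathbb R$, put
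$$P_Sf=\mathbb E[f\mid\sigma_{V\setminus S}],\qquad \operatorname{Var}_S(f)=\mathbb E\big[\operatorname{Var}(f\mid\sigma_{V\setminus S})\big]=\|f-P_Sf\|^2,$$
where the norm is that of $L^2(\mu)$. Each $P_S$ is an orthogonal projection, and $\operatorname{Var}_V(f)=\operatorname{Var}(f)$. In subscripts we abbreviate $\{v\}$ to $v$.

**Fact 2.1.** *If $\operatorname{Var}(f)\le K\sum_{v\in V}\operatorname{Var}_v(f)$ for all $f$, then the Glauber dynamics has absolute spectral gap at least $1/(Kn)$.*

*Proof.* The transition operator $P=\frac1n\sum_vP_v$ is positive semidefinite, so its absolute gap is $1-\lambda_2(P)$. This is the minimum of $\langle f,(I-P)f\rangle/\operatorname{Var}(f)$ over nonconstant $f$, and the numerator equals $\frac1n\sum_v\operatorname{Var}_v(f)$. ∎

### 2.2 Spectral independence

Let $S\subseteq V$ with $|S|\ge2$, and let $\tau$ be a configuration on $V\setminus S$ of positive probability. A superscript $\tau$ denotes conditioning on $\sigma_{V\setminus S}=\tau$. The *influence matrix* $\Psi^\tau$ is indexed by the pairs $(u,a)\in S\times[q]$ with $\mu^\tau(\sigma_u=a)>0$. Its entries are
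$$\Psi^\tau\big((u,a),(v,b)\big)=\mu^\tau(\sigma_v=b\mid\sigma_u=a)-\mu^\tau(\sigma_v=b)$$
for $u\neq v$, and zero for $u=v$.

**Definition 2.2.** The distribution $\mu$ is *$(C,\eta)$-spectrally independent* if, for all such $S$ and $\tau$,
$$\lambda_{\max}(\Psi^\tau)\le c(S):=\min\{C,\ \eta(|S|-1)\}.$$

We use this definition in the following standard form.

**Fact 2.3.** *We have $\lambda_{\max}(\Psi^\tau)\le c$ if and only if all real functions $g_u=g_u(\sigma_u)$, $u\in S$, satisfy*
$$\sum_{u\ne v}\operatorname{Cov}^\tau(g_u,g_v)\le c\sum_{u}\mathbb E^\tau[g_u^2], \tag{2.1}$$
*where the first sum is over ordered pairs in $S$.*

*Proof.* For $u\ne v$, the product $\mu^\tau(\sigma_u=a)\,\Psi^\tau((u,a),(v,b))$ is the covariance of the indicators of $\sigma_u=a$ and $\sigma_v=b$. Hence $\Psi^\tau$ is self-adjoint for the inner product with weights $\mu^\tau(\sigma_u=a)$. For the vector $x(u,a)=g_u(a)$, inequality (2.1) reads $\langle x,\Psi^\tau x\rangle\le c\langle x,x\rangle$. ∎

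## 3 Spectral gap via weighted tensorization of variance

Throughout this section, $\mu$ is as in Theorem 1.1 and $f:\Omega\to\mathbb R$ is arbitrary. We first prove two standard inequalities for the conditional variance. We then define the weights and carry out the induction.

### 3.1 Two inequalities for the conditional variance

**Lemma 3.1** (cf. [CE22, Section 3.1], [BCF+26, Proposition 2.6])**.** *If $|S|\ge2$, then*
$$\big(|S|-1-c(S)\big)\operatorname{Var}_S(f)\le\sum_{u\in S}\operatorname{Var}_{S-u}(f).$$

*Proof.* Fix $\tau$ on $V\setminus S$, and set
$$g_u=\mathbb E^\tau[f\mid\sigma_u]-\mathbb E^\tau[f],\qquad g=\sum_{u\in S}g_u,\qquad D=\sum_{u\in S}\operatorname{Var}^\tau(g_u).$$
Then $\operatorname{Cov}^\tau(f,g)=D$, and $\operatorname{Var}^\tau(g)\le(1+c(S))D$ by Fact 2.3. The Cauchy–Schwarz inequality therefore gives
$$D\le(1+c(S))\operatorname{Var}^\tau(f).$$
By the law of total variance, the average of $\operatorname{Var}^\tau(g_u)$ over $\tau$ is $\operatorname{Var}_S(f)-\operatorname{Var}_{S-u}(f)$. Averaging the last display over $\tau$ and rearranging proves the lemma. ∎

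The second inequality is the Efron–Stein inequality for two blocks. It is the only place where (M) is used.

**Lemma 3.2.** *If $U$ and $W$ are disjoint and no edge joins them, then*
$$\operatorname{Var}_{U\cup W}(f)\le\operatorname{Var}_U(f)+\operatorname{Var}_W(f).$$

*Proof.* By (M), $P_{U\cup W}=P_UP_W$. Thus $f-P_{U\cup W}f=(f-P_Uf)+P_U(f-P_Wf)$. The two summands are orthogonal, and $P_U$ does not increase norms. ∎

### 3.2 Weights from connected sets

Let $k=\lceil 2C\rceil$ and $\theta=(1+\eta)/2$, so that $\theta k\ge C$ and $\eta\le\theta<1$.

**Definition 3.3.** For $v\in S\subseteq V$, let $j_v(S)=\min\{k,|S_v|-1\}$. Let $\mathcal T_v(S)$ be the family of connected subsets of $S$ consisting of $v$ and exactly $j_v(S)$ other vertices. The *weight* of $v$ in $S$ is
$$w_v(S)=\frac{|\mathcal T_v(S)|}{(1-\theta)^{j_v(S)}}.$$

The family $\mathcal T_v(S)$ is nonempty, because a connected set can be grown from $v$, one vertex at a time, until it fills $S_v$. Directly from the definition,
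$$w_v(\{v\})=1\qquad\text{and}\qquad w_v(S)=w_v(S_v). \tag{3.1}$$
The weights satisfy a counterpart of Lemma 3.1 with the inequality reversed.

**Lemma 3.4.** *If $S$ is connected, $|S|\ge2$ and $v\in S$, then*
$$\sum_{u\in S-v}w_v(S-u)\le\big(|S|-1-c(S)\big)\,w_v(S). \tag{3.2}$$

*Proof.* Write $j=j_v(S)=\min\{k,|S|-1\}$, and note that $\theta j\ge c(S)$. For $u\in S-v$, let $p_u$ be the fraction of the members of $\mathcal T_v(S)$ that contain $u$. Then $\sum_{u\in S-v}p_u=j$, so it suffices to show that
$$w_v(S-u)\le(1-\theta p_u)\,w_v(S).$$

Suppose that $p_u<1$. Some member of $\mathcal T_v(S)$ avoids $u$, so $j_v(S-u)=j$, and $\mathcal T_v(S-u)$ consists of exactly the members avoiding $u$. Hence $w_v(S-u)=(1-p_u)w_v(S)$.

Suppose that $p_u=1$. The component of $v$ in $S-u$ has at most $j$ vertices, since otherwise we could grow a member of $\mathcal T_v(S)$ inside it. Thus $j_v(S-u)\le j-1$, and this component is the only member of $\mathcal T_v(S-u)$. Hence $w_v(S-u)\le(1-\theta)^{-(j-1)}\le(1-\theta)w_v(S)$. ∎

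### 3.3 Proof of Theorem 1.1

**Proposition 3.5.** *For every nonempty $S\subseteq V$,*
$$\operatorname{Var}_S(f)\le\sum_{v\in S}w_v(S)\operatorname{Var}_v(f).$$

*Proof.* We induct on $|S|$. For $|S|=1$ there is equality.

If $S$ is disconnected, split it into two nonempty parts with no edge between them. Apply Lemma 3.2, and then the induction hypothesis to each part. By (3.1), a vertex has the same weight in its part as in $S$, so the claim follows.

If $S$ is connected and $|S|\ge2$, then
$$\begin{aligned}
\big(|S|-1-c(S)\big)\operatorname{Var}_S(f)
&\le\sum_{u\in S}\operatorname{Var}_{S-u}(f)&&\text{by Lemma 3.1}\\
&\le\sum_{v\in S}\operatorname{Var}_v(f)\sum_{u\in S-v}w_v(S-u)&&\text{by induction}\\
&\le\big(|S|-1-c(S)\big)\sum_{v\in S}w_v(S)\operatorname{Var}_v(f)&&\text{by (3.2).}
\end{aligned}$$
The common factor is at least $(1-\eta)(|S|-1)>0$, so it can be cancelled. ∎

*Proof of Theorem 1.1.* Let $j=j_v(V)\le k$. Every member of $\mathcal T_v(V)$ is the vertex set of a walk of length $2j$ from $v$, obtained by going around a spanning tree. There are at most $\Delta^{2j}$ such walks, so
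$$w_v(V)\le\left(\frac{\Delta^2}{1-\theta}\right)^{j}\le\left(\frac{2\Delta^2}{1-\eta}\right)^{\lceil 2C\rceil}.$$
Now take $S=V$ in Proposition 3.5 and apply Fact 2.1. ∎

## 4 Proof of Theorem 1.2

Spectral independence is preserved when $C$ or $\eta$ increases, and the claimed bound is continuous in both. We may therefore assume that $C,\eta>0$. Set $k=\lceil C/\eta\rceil$ and $\gamma=C/k\le\eta$. Define $j_v(S)$ and $\mathcal T_v(S)$ as in Definition 3.3 with this value of $k$, and use the weights
$$w_v(S)=\frac{|\mathcal T_v(S)|^{\gamma}}{(1-\eta)^{j_v(S)}}.$$
The proof of Proposition 3.5 used only properties (3.1) and (3.2) of the weights, and (3.1) still holds.

To check (3.2), let $S$ be connected and define $p_u$ as before. The two cases in the proof of Lemma 3.4 now give
$$\frac{w_v(S-u)}{w_v(S)}=(1-p_u)^\gamma\le1-\gamma p_u\quad\text{if }p_u<1,\qquad \frac{w_v(S-u)}{w_v(S)}\le1-\eta\quad\text{if }p_u=1.$$
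If $|S|\le k+1$, then $\mathcal T_v(S)=\{S\}$ and every $p_u$ equals $1$. The ratios then sum to at most $|S|-1-\eta(|S|-1)$. If $|S|>k+1$, then $\sum_up_u=k$, and every ratio is at most $1-\gamma p_u$ because $\gamma\le\eta$. The ratios then sum to at most $|S|-1-C$. In both cases (3.2) holds, so Proposition 3.5 applies to the new weights.

To bound the weights, we use the standard estimate $|\mathcal T_v(V)|\le(e\Delta)^j$, where $j=j_v(V)$ (cf. [BCKL13]). To prove it, fix an ordering of the neighbors of each vertex, and explore $T\in\mathcal T_v(V)$ from $v$ by breadth-first search. For each of the first $j$ vertices processed, record in $\Delta$ bits which of its neighbors are newly discovered. The last vertex discovers nothing, so the record has exactly $j$ ones and determines $T$. Hence $|\mathcal T_v(V)|\le\binom{j\Delta}{j}\le(e\Delta)^j$.

Finally, $k\le1+C+C(1-\eta)/\eta$ and $\log\frac1{1-\eta}\le\frac{\eta}{1-\eta}$. It follows that
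$$w_v(V)\le\frac{(e\Delta)^{\gamma k}}{(1-\eta)^{k}}\le\frac{(e\Delta)^C\,e^C}{(1-\eta)^{1+C}},$$
and Fact 2.1 completes the proof. ∎

## Appendix A The role of the Markov property

Let $Z,X_1,\dots,X_{n-1}$ be independent uniform bits, and put $X_n=Z+X_1+\dots+X_{n-1}$. Let $\mu$ be the law of $(X_1,\dots,X_n)$, so that $q=n+1$. The function $f=X_n$ has $\operatorname{Var}(f)=n/4$ and $\sum_v\operatorname{Var}_v(f)=1/4$. The spectral gap of the Glauber dynamics is therefore at most $1/n^2$.

We claim that $\mu$ is $(1,1/\sqrt2)$-spectrally independent. Fix a pinning $\tau$ that leaves $m\ge2$ coordinates free. Let $L$ be the left side of (2.1), and let $R=\sum_u\operatorname{Var}^\tau(g_u)$. By Fact 2.3, it suffices to show that $L\le R$ always, and that $L\le R/\sqrt2$ when $m=2$.

- Suppose that $X_n$ is pinned. The $m$ free bits and $Z$ are exchangeable and have a fixed sum. They are therefore either constant or have pairwise correlation $-1/m$. Each $g_u$ is affine in its bit, so $L\le R/m\le R/2$.
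- Suppose that $X_n$ is free. The free bits are independent, so
$$L=2\operatorname{Cov}^\tau\Big(g_n,\sum_{u\ne n}g_u\Big)\le\operatorname{Var}^\tau(g_n)+\operatorname{Var}^\tau\Big(\sum_{u\ne n}g_u\Big)=R.$$
If $m=2$ and the free bit is $X_i$, the symmetry between $X_i$ and $Z$ gives
$$L=\operatorname{Cov}^\tau\big(g_n,\ g_i(X_i)+g_i(Z)\big)\le\sqrt{2\operatorname{Var}^\tau(g_n)\operatorname{Var}^\tau(g_i)}\le R/\sqrt2 .$$

This proves the claim. Taking $G$ to be a path and $n$ large shows that (1.1) cannot hold for a distribution unrelated to $G$. Taking $G$ to be complete makes (M) vacuous and gives $\Delta=n-1$, so Theorem 1.2 is tight for this example up to an absolute constant. For a related counterexample with full support, in the setting of entropy factorization, see [GP27, Proposition 8.1].
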